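\documentclass{autart}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\sat}{\mathop{\rm sat}}

\begin{document}

\begin{frontmatter}

\title{Stochastic Source Seeking under Jamming:\\ The Exact Asymptotic Error of a Speed-Limited Unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what an unpredictable trajectory is worth to a source seeking vehicle whose sensor is jammed. The vehicle is a unicycle without position information. It can reverse instantly, its turning rate is bounded, and its sensor moves at speed at most $V$. The jammer knows the field and the control law, watches the vehicle with a positive delay, and adds a signal of its choice to the reading. No deterministic controller is guaranteed to reach the source, however weak the jammer is. We design a stochastic scheme that drives the sensor to the source globally and almost surely. This holds for every positive delay, every finite average jamming power, and every $C^2$ field with a bounded Hessian and a negative radial derivative away from the source. For a quadratic field with Hessian $-H$, and jammers with asymptotic mean square at most $\sigma^2$ and bounded moments, we prove that the minimax mean square error has order $t^{-2/3}$, with the exact constant $(3\sigma^4(\tr H^{-1})^4/V^2)^{1/3}$. The constant does not depend on the delay, the turning rate or the sensor offset. It is attained by a controller that is given only $\sigma$ and bounds on the eigenvalues of $H$. We also find the exact minimax constant over a class of non-quadratic fields.
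\end{abstract}

\end{frontmatter}

\section{Introduction}
{\it Source seeking} asks a vehicle to find the peak of a scalar field from the readings collected along its own path. For a {\it single nonholonomic} vehicle {\it without position information}, the standard tool is {\it extremum seeking} (ES). Sinusoidal ES has been used to tune the forward velocity \cite{Zhang}, the angular velocity \cite{Cochran}, and both \cite{Ghods}. Liu and Krstic \cite{Liu} replaced the sinusoid by filtered noise. Lin, Song, You and Krstic \cite{Lin} then regulated both velocities stochastically. In the limit of fast noise, they proved local convergence to a neighborhood of the source for quadratic maps with elliptical level sets. Azuma et al. \cite{Azuma} treated more general maps with random waypoints.

Why should the excitation be random? The reason offered in \cite{Lin} is that a hostile party cannot predict the trajectory, but no theorem there measures this benefit. In a friendly environment, deterministic excitation is hard to beat. It can give exact exponential convergence \cite{Yilmaz}, it tolerates zero-mean noise \cite{Stankovic,Wang}, and it can be much faster than random probing \cite{Lauand}. Randomness does help to leave local extrema \cite{Abdelgalil}, but that benefit is absent when there is a single source. In a hostile environment, arbitrary bounded disturbances have been handled at the price of accuracy \cite{Suttner}, and an attack synchronized with a periodic dither is known to displace the equilibrium \cite{Teixeira}.

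In this work the hostile party attacks the sensor. It knows the field and the control law, sees the vehicle with a delay $\tau>0$, and adds any signal it likes to the reading. We solve the resulting game.
\begin{enumerate}
\item A jammer of arbitrarily small amplitude can prevent any deterministic seeker from converging (Theorem \ref{thm:det}).
\item One stochastic scheme converges to the source globally and almost surely against every jammer of finite average power. It works for all radially decreasing maps satisfying Assumption \ref{as:field}, and it needs no information on the map, the power or the delay (Theorem \ref{thm:general}).
\item For a quadratic map with Hessian $-H$, a speed limit $V$, and jammers with asymptotic mean square at most $\sigma^2$ and bounded moments, the sensor position $r_s$ and the source $r^*$ satisfy
\[
\inf_{\rm controller}\ \sup_{r^*,\ {\rm jammer}}\ \limsup_{t\to\infty}\, t^{2/3}\,\E|r_s(t)-r^*|^2=\Big(\frac{3\sigma^4(\tr H^{-1})^4}{V^2}\Big)^{1/3}.
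\]
The infimum is attained with knowledge of $\sigma$ and of bounds on $H$ only (Theorems \ref{thm:ell} and \ref{thm:lower}). The formula with $H=\mu I$ is also the value over a class of non-quadratic maps (Corollary \ref{cor}).
\end{enumerate}
The lower bound holds for a holonomic vehicle that knows its position and faces a blind jammer. Hence the nonholonomic constraint, the lack of position information and the jammer's observations all cost nothing asymptotically.

The closest earlier work is in discrete-time stochastic approximation. The idea that random probing removes the bias caused by arbitrary noise is due to Granichin \cite{Granichin92,Granichin03}; see also Polyak and Tsybakov \cite{Polyak} and Akhavan et al. \cite{Akhavan}. Those papers obtain optimal orders in the number of queries, and successive queries may be placed anywhere. With a fixed number of noisy queries per unit time, the average loss at the queried points is at least of order $t^{-1/2}$ \cite{Shamir}. Here the limiting resource is speed. A dither of size $a$ can spread over a bandwidth $V/a$, which dilutes the jammer as in spread spectrum communication \cite{Pickholtz}. The squared estimation error is then of order $1/(at)$, and balancing it with $a^2$ gives $t^{-2/3}$.

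To reach the exact constant we need a dither that always moves at full speed and has one prescribed spectrum. We obtain it as a scale mixture of zig-zag processes, which are known from chemotaxis models and from sampling \cite{Fontbona,Bierkens}. The converse uses the van Trees inequality \cite{Gill} and bounds the information by the loss, as in \cite{Shamir,Keskin}. To our knowledge, the optimal dither, the optimal jammer and the value of the game are new. Unlike the controller in \cite{Lin}, ours uses a clock and switches its velocities.

Section \ref{sec:problem} sets up the game and presents the scheme. Section \ref{sec:stability} derives an average system and proves convergence, first for general maps and then for elliptical level sets. Section \ref{sec:limits} proves the lower bounds.

\section{Problem Description and Control Scheme}\label{sec:problem}
We first specify the vehicle, the field and the jammer, and then give the control laws.

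\subsection{Problem Description}
The vehicle is the unicycle of \cite{Lin}, with center $r_c$, heading $\theta$, forward velocity $v$ and angular velocity $\psi$:
\begin{equation}
\dot r_c=v\ee^{j\theta},\qquad \dot\theta=\psi,\qquad r_s=r_c+R\ee^{j\theta}.
\end{equation}
We identify $\mathbb C$ with $\mathbb R^2$. The sensor offset $R\ge0$ and the initial state are arbitrary. For given $V,\Omega>0$, the inputs must satisfy
\begin{equation}\label{eq:limits}
|\dot r_s|^2=v^2+R^2\psi^2\le V^2,\qquad |\psi|\le\Omega .
\end{equation}
The sensor reads $J(t)=f(r_s(t))+d(t)$, where $d$ is the jamming signal.

\begin{assum}\label{as:field}
The map $f$ is $C^2$, its Hessian is bounded by an unknown constant $L$, and $(r-r^*)\cdot\nabla f(r)<0$ for all $r\ne r^*$.
\end{assum}
Thus $f^*=f(r^*)$ is the global maximum and $\nabla f(r^*)=0$. Concavity is not required, and the map may flatten out at infinity, as a Gaussian does. For $\mu>0$, let $\mathcal C_\mu$ be the class of such maps with
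\[
(r-r^*)\cdot\nabla f(r)\le-\mu|r-r^*|^2\quad\text{for all }r .
\]
The {\it elliptical maps} are
\begin{equation}\label{eq:ell}
f(r)=f^*-\tfrac12(r-r^*)^TH(r-r^*),\qquad H=H^T>0 .
\end{equation}

A {\it controller} is a measurable nonanticipative rule that maps a random seed and the past of $J$ to inputs satisfying (\ref{eq:limits}), and for which the closed loop has a unique causal solution. It is {\it deterministic} if it does not use its seed.

\begin{assum}\label{as:jam}
There is $\tau>0$ such that $d(t)$ is a jointly measurable function of $t$, of the vehicle trajectory up to time $t-\tau$, and of a random seed independent of the controller's seed. The paths of $d$ are locally bounded.
\end{assum}
This function may depend on $f$ and on the control law. No zero-mean, stationarity or continuity condition is imposed. For $\sigma>0$, let $\mathcal D_\sigma$ be the class of such jammers with
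\[
\limsup_{t\to\infty}\E\, d(t)^2\le\sigma^2,\qquad \sup_t\E|d(t)|^q<\infty\ \text{ for all }q\ge1 .
\]
It contains every jammer with $|d|\le\sigma$. We measure performance by
\[
\mathcal E=\limsup_{t\to\infty}\,t^{2/3}\,\E|r_s(t)-r^*|^2 .
\]
This is the error of the actual sensor position, dither included. Finally, we define
\begin{equation}\label{eq:const}
\alpha^*(H)=\Big(\frac{\sigma^2(\tr H^{-1})^2}{3V}\Big)^{1/3},\qquad
\mathcal E^*(H)=3\alpha^*(H)^2=\Big(\frac{3\sigma^4(\tr H^{-1})^4}{V^2}\Big)^{1/3}.
\end{equation}

\subsection{Control Scheme}
The dither is a run-and-reverse motion. Draw $b\in(0,1)$ with density $2b$. Given $b$, draw $X(0)$ with density $\ee^{-|x|/b}/(2b)$ and an independent fair sign $Y(0)$. Let $\dd X/\dd u=Y$, and let $Y$ change sign at rate $1/b$ while $XY>0$, and never otherwise. In words, $X$ runs outward for an exponential time, reverses, and passes through the origin.

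For a signal $h$ on a window $[0,n]$ with average $\bar h$, the demodulator is
\begin{equation}
D[h]=\int_0^n hX\,\dd u-\int_{(0,n]}h\,\dd Y,\qquad \widetilde D[h]=\frac{D[h-\bar h]}{2n}.
\end{equation}
The second integral is a signed sum of the values of $2h$ at the reversals. Subtracting $\bar h$ plays the role of the washout filter. The next lemma, proved in Appendix \ref{app:dither}, shows that the mean square effect of a disturbance depends only on its energy.

\begin{lem}\label{lem:dither}
The process $(X,Y)$ is stationary and has the same law as $(-X,-Y)$. Moreover, $\E X(u)^2=1$ and $\PP(|X(u)|>x)\le\ee^{-x}$. For every fixed bounded Borel function $h$,
\begin{equation}\label{eq:iso}
\E\,D[h]^2=4\int_0^nh^2\,\dd u .
\end{equation}
\end{lem}

The scheme has two parameters, a number $\alpha>0$ and a matrix $K=K^T>0$. It runs in cycles $k=1,2,\dots$ In any fixed units, set
\begin{gather*}
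T_k=0.9\,k^{-1/10},\qquad a_k=\alpha k^{-3/10},\qquad n_k=VT_k/a_k,\\
\gamma_k=0.9\,k^{-1}\tr K,\qquad \bar s_k=k^{-1/5},\qquad \delta_k=k^{-9/20}.
\end{gather*}
Cycle $k$ starts at time $t_k$, with the sensor at $z_k$ and with unit heading vector $e_k$. It has three phases, and $\psi=0$ in the first two.

\medskip\noindent{\it Probe.} Draw a new copy of $(b,X,Y)$ on $[0,n_k]$. Move the sensor to $z_k+a_kX(0)e_k$. Apply $v=VY(u)$ for a time $T_k$, where $u$ is the elapsed time multiplied by $V/a_k$. The sensor then follows $z_k+a_kX(u)e_k$ and records a reading $J_k(u)$. Return to $z_k$.

\medskip\noindent{\it Step.} Move the sensor to $z_{k+1}=z_k+s_ke_k$, where
\begin{equation}\label{eq:step}
s_k=\sat\big(\gamma_k\widetilde D[J_k]/a_k\big)
\end{equation}
and $\sat$ clips to $[-\bar s_k,\bar s_k]$.

\medskip\noindent{\it Turn.} Change the heading to the direction of $K\,{\rm Rot}(\delta_k)K^{-1}e_k$, ending with the sensor at $z_{k+1}$. Here ${\rm Rot}(\delta)$ is the rotation by $\delta$.

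\medskip
Each of the three transfers in the first two phases is made at constant speed in time $\bar s_k/V$. If $a_k\max(|X(0)|,|X(n_k)|)>\bar s_k$, the probe is {\it skipped}: the vehicle waits through both phases and $s_k=0$. The turn is provided by the following lemma, proved in Appendix \ref{app:turn}.

\begin{lem}\label{lem:turn}
The turn can be made by open-loop inputs satisfying (\ref{eq:limits}) in time $C_1k^{-1/8}$, with the sensor staying within $C_1k^{-13/40}$ of $z_{k+1}$. The constant $C_1$ depends only on $R$, $V$, $\Omega$ and a bound on the condition number of $K$.
\end{lem}

All phases have deterministic durations, and $t_{k+1}-t_k\sim T_k$. Hence $t_k\sim k^{9/10}$ and $t_k^{2/3}\sim k^{3/5}$.

The {\it basic scheme} is the case $K=\kappa I$ with $\kappa>0$. Its turn is simply by the angle $\delta_k$. All its commands are given in the body frame, and it carries nothing from one cycle to the next except the counter $k$.

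\section{Stability Analysis}\label{sec:stability}
Throughout this section, Assumptions \ref{as:field} and \ref{as:jam} hold and $r^*=0$. We use two classical results.
\begin{itemize}
\item {\it Robbins--Siegmund} \cite{RS}. Suppose that nonnegative adapted sequences satisfy $\E[U_{k+1}|\mathcal F_k]\le(1+x_k)U_k+y_k-c_k$, and that $\sum(x_k+y_k)<\infty$ a.s. Then a.s. $U_k$ converges and $\sum c_k<\infty$.
\item {\it Chung} \cite{Chung}. Suppose that $U_k\ge0$ and $U_{k+1}\le(1-(A+o(1))/k)U_k+(B+o(1))k^{-8/5}$, with $A>3/5$ and $B>0$. Then $\limsup k^{3/5}U_k\le B/(A-3/5)$.
\end{itemize}

\subsection{Average System}\label{sec:average}
Let $\mathcal F_k$ be generated by the jammer's seed and all draws made before cycle $k$. Write $\E_k$ and $\PP_k$ for conditioning on it. All statements below concern $k$ larger than a deterministic constant. In particular, $n_k\ge1$ and $t_{k+1}-t_k\le\tau$. Therefore {\it the jamming signal during cycle $k$ is $\mathcal F_k$-measurable}, while the dither of that cycle is independent of $\mathcal F_k$. The letter $C$ denotes deterministic constants, which are uniform for $(\alpha,K)$ in compact sets.

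Let $\Pi_k$ be the average of $d^2$ over the probing window, and put
\begin{gather*}
g_k=e_k\cdot\nabla f(z_k),\qquad G_k=|\nabla f(z_k)|\le L|z_k|,\\
\nu_k=\frac{\gamma_k^2\Pi_k}{a_k^2n_k}=\frac{0.9(\tr K)^2}{\alpha V}\,\Pi_k\,k^{-8/5},\qquad
\rho_k=\sqrt{\nu_k}+\frac{C_0(1+G_k)}{k}.
\end{gather*}
Here $C_0$ is a sufficiently large constant.

\begin{lem}\label{lem:cycle}
There are deterministic $\epsilon_k\to0$ and $\mathcal F_k$-measurable $\beta_k$ with
$0\le\beta_k\le\min\{Ck^{-3/10},\,\epsilon_k(k^{-3/10}+|z_k|)\}$ such that
\begin{align}
\E_ks_k^2&\le\rho_k^2,\label{eq:c1}\\
g_k\,\E_ks_k&\ge-Ck^{-11/10}(1+G_k^2),\label{eq:c2}\\
|\E_ks_k-\gamma_kg_k|&\le C\big(k^{-11/10}G_k+k^{-4/5}G_k\rho_k+k^{-1}\beta_k\big).\label{eq:c3}
\end{align}
\end{lem}
\begin{pf}
We condition on $\mathcal F_k$ and drop the index. Since $Y^2=1$, integration by parts gives, for $\phi\in C^1$,
\begin{equation}\label{eq:parts}
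\widetilde D[\phi(X)]=\frac12\,\overline{X\phi(X)+\phi'(X)}-\frac{[\phi(X)Y]_0^n+\overline{\phi(X)}\,D[1]}{2n}.
\end{equation}
We have $|D[1]|\le n|\bar X|+2$, and $X$ has all moments. Hence
\begin{equation}\label{eq:mom}
\|\widetilde D[\phi(X)]\|_2\le Cc\quad\text{if }\phi(0)=0\text{ and }|\phi'(x)|\le c(1+x^2).
\end{equation}
For $\phi(x)=x$, write (\ref{eq:parts}) as $\widetilde D[X]=Q_0+Q_1$ with $Q_0=\frac12(\overline{X^2}+1)$. Then $Q_0\ge0$, $\E Q_0=1$ and $\|Q_0\|_2\le C$. Since $\|D[1]\|_2=2\sqrt n$ by (\ref{eq:iso}), we also have $\E|Q_1|\le Cn^{-1/2}\le Ck^{-1/10}$.

Write
\[
f(z+axe)=f(z)+a\big(gx+\phi_{\rm o}(x)+\phi_{\rm e}(x)\big),
\]
with $\phi_{\rm o}$ odd and $\phi_{\rm e}$ even. Both vanish at $0$ and have derivatives bounded by $La|x|$. Moreover,
\[
\phi_{\rm o}'(x)=\frac12\int_0^{ax}e^T\big(\nabla^2f(z+ye)-\nabla^2f(z-ye)\big)e\,\dd y .
\]
The Hessian is bounded and continuous at $0$. So for each $\epsilon>0$ there is $C_\epsilon$ with $\|\nabla^2f(r)-\nabla^2f(0)\|\le\epsilon+C_\epsilon|r|$. By (\ref{eq:mom}), the number $\beta=\E_k|\widetilde D[\phi_{\rm o}(X)]|$ is at most $Ca$, and also at most $C(\epsilon+C_\epsilon a)(a+|z|)$. Taking the infimum over $\epsilon$ gives the stated bounds on $\beta$.

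The argument of $\sat$ in (\ref{eq:step}) equals $A+B$, where
\[
A=\gamma\big(g(Q_0+Q_1)+\widetilde D[\phi_{\rm o}(X)]\big),\qquad
B=\gamma\big(\widetilde D[\phi_{\rm e}(X)]+\widetilde D[d]/a\big).
\]
By (\ref{eq:iso}), $\E_k(\gamma\widetilde D[d]/a)^2\le\nu$. Together with (\ref{eq:mom}), this gives $\E_k(|A|+|B|)^2\le\rho^2$, and (\ref{eq:c1}) follows.

Replacing $(X,Y)$ by $(-X,-Y)$ preserves $A$ and the skipping event, and changes the sign of $B$. The function $\sat$ is odd, nondecreasing and $1$-Lipschitz. Hence $\frac12(\sat(A+B)+\sat(A-B))$ lies between $0$ and $A$. It follows that
\[
\E_ks=\E_k[\vartheta A],\qquad 0\le\vartheta\le1,
\]
where $\vartheta=1$ unless the probe is skipped or $|A|+|B|>\bar s$. Since $\vartheta Q_0\ge0$, we get $g\,\E_ks\ge-\gamma g^2\E|Q_1|-\gamma|g|\beta$, which proves (\ref{eq:c2}). Finally,
\[
|\E_ks-\gamma g|\le\gamma|g|\big(\E|Q_1|+\|Q_0\|_2\,\PP_k(\vartheta<1)^{1/2}\big)+\gamma\beta ,
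\]
and $\PP_k(\vartheta<1)\le2\exp(-k^{1/10}/\alpha)+k^{2/5}\rho^2$. This proves (\ref{eq:c3}). \qed
\end{pf}

The next bound shows that the saturation eventually becomes harmless.

\begin{lem}\label{lem:apriori}
If $\sum\nu_k<\infty$ a.s., then $\sup_kG_k<\infty$ a.s. If $d\in\mathcal D_\sigma$, then
\begin{equation}\label{eq:four}
\|G_k\|_4\le C,\qquad\|\rho_k\|_4\le Ck^{-4/5},\qquad\E\rho_k^2=\E\nu_k+o(k^{-8/5}).
\end{equation}
\end{lem}
\begin{pf}
Let $F_k=1+f^*-f(z_k)\ge1$. For each $k$ it is bounded, by the speed limit. Since $\nabla f$ is $L$-Lipschitz and $f\le f^*$, we have $G_k^2\le2LF_k$ and
\[
F_{k+1}\le F_k+\Delta_k,\qquad\Delta_k=-g_ks_k+Ls_k^2/2 .
\]
From (\ref{eq:c1}), (\ref{eq:c2}) and $|s_k|\le1$,
\[
\E_k\Delta_k\le Ck^{-11/10}F_k+C\nu_k,\qquad \E_k\Delta_k^2\le CF_k(k^{-2}F_k+\nu_k).
\]
The first claim follows from the Robbins--Siegmund theorem.

If $d\in\mathcal D_\sigma$, then $\|\nu_k\|_2\le Ck^{-8/5}$, so $\E[F_k\nu_k]\le Ck^{-8/5}\E F_k^2$. Expanding $(F_k+\Delta_k)^2$ gives $\E F_{k+1}^2\le(1+Ck^{-11/10})\E F_k^2$. Thus $\E F_k^2$ is bounded, which implies (\ref{eq:four}). \qed
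\end{pf}

We now average over the headings. The unit vector $\omega_k=K^{-1}e_k/|K^{-1}e_k|$ rotates by $\delta_k$ in cycle $k$. Let $\Phi$ be a $C^2$ function on the unit circle, with mean $\langle\Phi\rangle$. Then, for all $l\ge k$,
\begin{equation}\label{eq:avg}
\Big|\sum_{i=k}^{l}\frac{\Phi(\omega_i)-\langle\Phi\rangle}{i}\Big|\le C\|\Phi\|_{C^2}\,k^{-11/20}.
\end{equation}
To see this, let $\Psi$ be a periodic primitive of $\Phi-\langle\Phi\rangle$. The trapezoidal rule gives
\[
\Phi(\omega_i)-\langle\Phi\rangle=\frac{\Psi(\omega_{i+1})-\Psi(\omega_i)}{\delta_i}-\frac{\Phi(\omega_{i+1})-\Phi(\omega_i)}2+O(\delta_i^2).
\]
Summation by parts, with the decreasing weights $1/(i\delta_i)=i^{-11/20}$ and $1/i$, yields (\ref{eq:avg}).

We apply this to $e_ie_i^T$, where $e_i=K\omega_i/|K\omega_i|$. Its mean is $K/\tr K$. Indeed, for $K={\rm diag}(\kappa_1,\kappa_2)$ the off-diagonal means vanish by symmetry, and
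\[
\frac1{2\pi}\int_0^{2\pi}\frac{\kappa_1^2\cos^2\varphi}{\kappa_1^2\cos^2\varphi+\kappa_2^2\sin^2\varphi}\,\dd\varphi=\frac{\kappa_1}{\kappa_1+\kappa_2}.
\]
We can therefore define the shifted variable
\[
w_k=z_k+\Gamma_k\nabla f(z_k),\qquad \Gamma_k=\sum_{i\ge k}\Big(\gamma_ie_ie_i^T-\frac{0.9}{i}K\Big).
\]
By (\ref{eq:avg}), $\|\Gamma_k\|\le Ck^{-11/20}$, and so
\begin{equation}\label{eq:wz}
|w_k-z_k|\le Ck^{-11/20}|z_k| .
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:w}
w_{k+1}-w_k=\frac{0.9}{k}K\nabla f(z_k)+(s_k-\gamma_kg_k)e_k+\Gamma_{k+1}\big(\nabla f(z_{k+1})-\nabla f(z_k)\big).
\end{equation}
The first term is the average system, a gradient ascent with gain $K$. The last term is at most $Ck^{-11/20}|s_k|$ in norm. After enlarging $C_0$, (\ref{eq:c1}) gives $\E_k|w_{k+1}-w_k|^2\le(1+Ck^{-11/20})\rho_k^2$. Expanding $|w_{k+1}|^2$ and using (\ref{eq:c3}) and (\ref{eq:wz}), we obtain
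\begin{align}
\E_k|w_{k+1}|^2&\le(1+Ck^{-11/10})|w_k|^2+\frac{1.8}{k}\,z_k\cdot K\nabla f(z_k)\notag\\
&\quad+C|w_k|\chi_k+(1+Ck^{-11/20})\rho_k^2,\label{eq:key}
\end{align}
where
\[
\chi_k=k^{-4/5}G_k\rho_k+k^{-11/20}\rho_k+k^{-1}\beta_k .
\]

Suppose that $d\in\mathcal D_\sigma$, and let $U_k=\E|w_k|^2$. By (\ref{eq:four}), the first two terms of $\chi_k$ have $L^2$ norms $O(k^{-8/5})$ and $O(k^{-27/20})$. Both are $o(k^{-13/10})$. With the bound on $\beta_k$, this gives $\|\chi_k\|_2\le o(k^{-1})(k^{-3/10}+\sqrt{U_k})$. Hence (\ref{eq:key}) implies
\begin{equation}\label{eq:ms}
U_{k+1}\le\big(1+o(k^{-1})\big)U_k+\frac{1.8}{k}\,\E[z_k\cdot K\nabla f(z_k)]+\E\nu_k+o(k^{-8/5}).
\end{equation}

\subsection{Stability for General Signal Maps}
\begin{thm}\label{thm:general}
Consider the basic scheme with any $\alpha,\kappa>0$ and any initial state, under Assumptions \ref{as:field} and \ref{as:jam}.
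\par\noindent(i) If $\int_1^\infty t^{-5/3}d(t)^2\dd t<\infty$ a.s., then $r_s(t)\to r^*$ a.s. In particular, this holds if $\sup_{t\ge1}t^{-1}\int_0^td(s)^2\dd s<\infty$ a.s.
\par\noindent(ii) If $f\in\mathcal C_\mu$, $d\in\mathcal D_\sigma$ and $3\kappa\mu>1$, then
\[
\mathcal E\le\alpha^2+\frac{6\kappa^2\sigma^2}{\alpha V(3\kappa\mu-1)} .
\]
For $\kappa=2/(3\mu)$ and $\alpha=\alpha^*(\mu I)$, the right side equals $\mathcal E^*(\mu I)$.
\end{thm}
\begin{pf}
(i) We have $\nu_k\le Ck^{-3/2}\int_{t_k}^{t_{k+1}}d(t)^2\dd t$ and $k^{-3/2}\sim t_k^{-5/3}$. Hence $\sum\nu_k<\infty$ a.s. By Lemma \ref{lem:apriori}, $G_k$ is bounded and $\sum\rho_k^2<\infty$ a.s. The Cauchy--Schwarz inequality and $\beta_k\le Ck^{-3/10}$ then give $\sum\chi_k<\infty$ a.s.

Insert $|w_k|\le1+|w_k|^2$ in (\ref{eq:key}) and apply the Robbins--Siegmund theorem. Almost surely, $|w_k|$ converges and $\sum k^{-1}|z_k\cdot\nabla f(z_k)|<\infty$. By (\ref{eq:wz}), $|z_k|$ has the same limit as $|w_k|$. If this limit were positive, Assumption \ref{as:field} would keep $|z_k\cdot\nabla f(z_k)|$ away from zero, and the series would diverge. So $z_k\to0$. During cycle $k$ we have $|r_s(t)-z_k|\le V(t_{k+1}-t_k)\to0$.

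(ii) Now $z_k\cdot K\nabla f(z_k)\le-\kappa\mu|z_k|^2$ and $\E\nu_k\le(3.6\kappa^2\sigma^2/(\alpha V)+o(1))k^{-8/5}$. By (\ref{eq:wz}), (\ref{eq:ms}) and Chung's lemma,
\[
\limsup_k k^{3/5}\E|z_k|^2\le\frac{3.6\kappa^2\sigma^2}{\alpha V(1.8\kappa\mu-0.6)}=\frac{6\kappa^2\sigma^2}{\alpha V(3\kappa\mu-1)} .
\]
It remains to treat the times inside a cycle. At any fixed time of the probe phase, including its transfers, $r_s=z_k+xe_k$ with $\E_kx=0$ by symmetry and $\E_kx^2\le a_k^2$. During the step, $|r_s-z_k|\le|s_k|$ and $\|s_k\|_2=O(k^{-4/5})$. During the turn, $|r_s-z_{k+1}|=O(k^{-13/40})$. The last two displacements are $o(k^{-3/10})$. Therefore
\begin{equation}\label{eq:inside}
\mathcal E\le\limsup_kk^{3/5}\E|z_k|^2+\limsup_kk^{3/5}\E a_k^2 ,
\end{equation}
which proves the bound. For the stated parameters it equals $\alpha^2+2\alpha^2$. \qed
\end{pf}

\subsection{Stability for Elliptical Level Sets}
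For an elliptical map the best gain is $K=\frac23H^{-1}$. With this gain the heading dwells near the major axis, along which the source is harder to locate. The vehicle can learn $H$ at no asymptotic cost, by making rare long runs.

Let $\mathcal H=\{H=H^T:\underline\mu I\le H\le\bar\mu I\}$, with given $0<\underline\mu\le\bar\mu$. Matrices are written in the frame of the initial heading, so the controller keeps the sum of its commanded turns. The {\it self-tuning scheme} adds the following phase at the start of each cycle.

\medskip\noindent{\it Curvature test.} Let $\ell_k=k^{-1/8}$ and $\pi_k=\frac12k^{-2/5}$. Draw $\varsigma_k\in\{0,1\}$ with mean $\pi_k$, independently of everything else. If $\varsigma_k=1$, drive at speed $V$ to $z_k+\ell_ke_k$, then to $z_k-\ell_ke_k$, and back to $z_k$. Otherwise wait for the same time. Let $J^0$, $J^+$, $J^-$ be the readings at times $t_k$, $t_k+\ell_k/V$, $t_k+3\ell_k/V$, and set
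\[
\hat h_k=\frac{\varsigma_k-\pi_k}{\pi_k(1-\pi_k)\ell_k^2}\,(2J^0-J^+-J^-).
\]

\medskip
The cycles are grouped into blocks $m\le k<2m$, for $m=1,2,4,\dots$ Block $m$ uses $K=\frac23\hat H_m^{-1}$ and $\alpha=\alpha^*(\hat H_m)$. Here $\hat H_1\in\mathcal H$ is arbitrary, and $\hat H_{2m}$ is the Frobenius projection onto $\mathcal H$ of
\begin{equation}\label{eq:Hhat}
\frac1{\ln2}\sum_{k=m}^{2m-1}\frac{\hat h_k}{k}\,|K\omega_k|^2\,K^{-1}(4\omega_k\omega_k^T-I)K^{-1}.
\end{equation}
One constant $C_1$ in Lemma \ref{lem:turn} serves for all blocks. So the times $t_k$ are still deterministic, with $t_k\sim k^{9/10}$.

\begin{thm}\label{thm:ell}
Consider the self-tuning scheme with any initial state. For every elliptical map (\ref{eq:ell}) with $H\in\mathcal H$ and every $d\in\mathcal D_\sigma$, we have $\mathcal E\le\mathcal E^*(H)$.
\end{thm}
\begin{pf}
We have $2J^0-J^+-J^-=\varsigma_k\ell_k^2\,e_k^THe_k+N_k$. The jamming term $N_k$ is $\mathcal F_k$-measurable and has bounded moments of all orders. Hence, for $q\ge2$,
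\[
\E_k\hat h_k=e_k^THe_k=\frac{\omega_k^TKHK\omega_k}{|K\omega_k|^2},\qquad
\E_k|\hat h_k|^q\le C_q\,\pi_k^{1-q}\ell_k^{-2q}(1+|N_k|)^q .
\]
For a symmetric matrix $S$, the mean of $(\omega^TS\omega)(4\omega\omega^T-I)$ over the unit circle is $S$. By (\ref{eq:avg}), the sum (\ref{eq:Hhat}) therefore equals $H+O(m^{-11/20})+\sum_kM_k$, where the $M_k$ are martingale differences. Rosenthal's inequality \cite[Theorem 2.12]{HH} states that
\[
\E\Big|\sum M_k\Big|^q\le C_q\,\E\Big(\sum\E_k|M_k|^2\Big)^{q/2}+C_q\sum\E|M_k|^q .
\]
The two terms on the right are $O(m^{-q/20})$ and $O(m^{3/5-7q/20})$. Projection onto the convex set $\mathcal H$ does not increase the error. Thus $\E\|\hat H_m-H\|^q\le C_qm^{-q/20}$, and $q=120$ gives
\begin{equation}\label{eq:tail}
\PP\big(\|\hat H_m-H\|>m^{-1/40}\big)\le Cm^{-3}.
\end{equation}

The parameters of cycle $k$ are $\mathcal F_k$-measurable and lie in a compact set. Hence Lemmas \ref{lem:cycle} and \ref{lem:apriori} hold with the same proofs. Define $\Gamma_k$ and $w_k$ as if the current parameters were kept forever. Then (\ref{eq:ms}) holds within each block. At the end of block $m$, the redefinition of $w_{2m}$ multiplies $U_{2m}$ by at most $1+Cm^{-11/20}$, by (\ref{eq:wz}).

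We have $\nabla f(z)=-Hz$ and $|z_k|\le Ck$. With $\alpha^*=\alpha^*(H)$, (\ref{eq:tail}) and $\|\Pi_k\|_2\le C$ give
\begin{align*}
\E[z_k\cdot K\nabla f(z_k)]&\le-\big(\tfrac23-o(1)\big)U_k+O(k^{-1}),\\
k^{8/5}\E\nu_k&\le\frac{0.4\,\sigma^2(\tr H^{-1})^2}{\alpha^*V}+o(1)=1.2\,\alpha^{*2}+o(1).
\end{align*}
Apart from the factors at the block ends, (\ref{eq:ms}) becomes
\[
U_{k+1}\le\Big(1-\frac{1.2+o(1)}k\Big)U_k+\big(1.2\,\alpha^{*2}+o(1)\big)k^{-8/5}.
\]
The product of those factors over $m=1,2,4,\dots$ converges. Dividing $U_k$ by the partial products and applying Chung's lemma gives $\limsup k^{3/5}U_k\le2\alpha^{*2}$.

The mean square displacement during the curvature test is at most $\pi_k\ell_k^2=o(k^{-3/5})$, so (\ref{eq:inside}) remains valid. Since $k^{3/5}\E a_k^2\to\alpha^{*2}$, we conclude that $\mathcal E\le3\alpha^{*2}$. \qed
\end{pf}

\section{Performance Limits}\label{sec:limits}
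We now show that randomness is necessary, and that the constants above cannot be improved.

\subsection{Deterministic Controllers}
The following argument is the usual comparison of two indistinguishable plants.

\begin{thm}\label{thm:det}
Let $\sigma,\mu>0$. For every deterministic controller there are $f\in\mathcal C_\mu$ and a fixed signal $d$ with $|d|\le\sigma$ such that
\[
\limsup_{t\to\infty}|r_s(t)-r^*|^2\ge\frac{\sigma}{5\mu}.
\]
If the jammer may use the current position ($\tau=0$), the same bound holds for the mean square error of every stochastic controller.
\end{thm}
\begin{pf}
Write $r=(x,y)$ and let $f_\pm(r)=-\mu|r|^2\pm\sigma\sin(x\sqrt{\mu/\sigma})$. The Hessians lie between $-3\mu I$ and $-\mu I$, so $f_\pm\in\mathcal C_\mu$. The sources are $\pm(x_0\sqrt{\sigma/\mu},0)$, where $2x_0=\cos x_0$. In particular $x_0>0.45$.

With $d=\mp\sigma\sin(x_s(t)\sqrt{\mu/\sigma})$, the reading is $-\mu|r_s|^2$ in both cases, so the trajectories coincide. The average of the squared distances to the two sources is always at least $x_0^2\sigma/\mu>\sigma/(5\mu)$. For a deterministic controller, $x_s(t)$ can be computed in advance, so $d$ is a fixed signal. \qed
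\end{pf}

Elliptical maps are no exception. Suppose that a deterministic controller converges to the source when $d=0$, so that its path is bounded. A small shift of the source then changes the reading along this path by less than $\sigma$. The jammer can cancel the change, and the sensor converges to the old source.

\subsection{Stochastic Controllers}
\begin{thm}\label{thm:lower}
Fix $H>0$, $f^*$ and the initial state. There is a Gaussian jammer in $\mathcal D_\sigma$, which does not watch the vehicle, with the following property. For every controller, the source positions $r^*$ in (\ref{eq:ell}) for which $\mathcal E<\mathcal E^*(H)$ form a set of first Baire category. In particular, every disk contains a source position with $\mathcal E\ge\mathcal E^*(H)$.
\end{thm}
The only property of the vehicle used below is $|\dot r_s|\le V$. The controller may know $H$, $f^*$, its own position and the law of the jammer.

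\begin{pf}
Write $\alpha=\alpha^*(H)$. Denote the source by $p$ and the map by $f_p$.

{\it Step 1: the jammer.} Let $\lambda(t)=(V/\alpha)(1+t)^{1/3}$ and $\varepsilon(t)=(1+t)^{-1/6}$. Let $W$ be a Brownian motion, and let $\eta(0)\sim N(0,\sigma^2)$ be independent of it. Set $d=\eta+\eta_1$, where
\[
\dd\eta=-\lambda\eta\,\dd t+\sigma\sqrt{2\lambda}\,\dd W,\qquad
\dot\eta_1=-\varepsilon\eta_1+(1-\varepsilon)\eta,\qquad\eta_1(0)=0 .
\]
The fast part $\eta$ masks the dither, and the slow part $\eta_1$ masks the signal level.

We have $\E\eta^2=\sigma^2$, and $0\le\E\eta(s)\eta(s')\le\sigma^2\ee^{-\lambda(s)(s'-s)}$ for $s\le s'$. The kernel that maps $\eta(s)$ to $\eta_1(t)$ lies between $0$ and $\ee^{-\varepsilon(t)(t-s)}$. Hence
\[
\E\eta_1(t)^2\le2\sigma^2\int_0^t\frac{\ee^{-\varepsilon(t)(t-s)}}{\lambda(s)}\,\dd s=O(t^{-1/6}).
\]
Since $d$ is centered and Gaussian, $d\in\mathcal D_\sigma$. Moreover, $\dot\eta_1=-\eta_1+(1-\varepsilon)d$. Therefore $\eta=\Lambda[d]$, where $\Lambda$ is the causally invertible filter
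\[
\Lambda[h](t)=h(t)-\int_0^t\ee^{s-t}(1-\varepsilon(s))h(s)\,\dd s .
\]

{\it Step 2: the likelihood.} Let $\xi=\Lambda[J]=\varphi_p+\eta$, with $\varphi_p=\Lambda[f_p(r_s)]$. Observing $J$ is equivalent to observing $\xi(0)$ and the process $Z$ given by $Z(0)=0$ and
\[
\dd Z=\frac{\dd\xi+\lambda\xi\,\dd t}{\sigma\sqrt{2\lambda}}=B_p\,\dd t+\dd W,\qquad B_p=\frac{\dot\varphi_p+\lambda\varphi_p}{\sigma\sqrt{2\lambda}} .
\]
The path $r_s$ is a nonanticipative functional of the seed and these observations, and this functional does not depend on $p$. Thus $B_p$ is a quadratic polynomial in $p$. By the speed limit, its coefficients are bounded on bounded time intervals.

By Girsanov's theorem, the seed, $\xi(0)$ and $Z|_{[0,t]}$ have the density
\[
\mathcal L_p=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(\xi(0)-f_p(r_s(0)))^2}{2\sigma^2}+\int_0^tB_p\,\dd Z-\frac12\int_0^tB_p^2\,\dd s\Big)
\]
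with respect to the product of the seed's law, Lebesgue measure and Wiener measure. It is smooth in $p$. With $\tilde r=r_s-p$ and $q=\Lambda[\tilde r]$, we have $\nabla_p\varphi_p=Hq$, and so
\begin{equation}\label{eq:score}
H^{-1}\nabla_p\ln\mathcal L_p=\frac{\eta(0)\tilde r(0)}{\sigma^2}+\int_0^t\frac{\dot q+\lambda q}{\sigma\sqrt{2\lambda}}\,\dd W .
\end{equation}

{\it Step 3: the information inequality.} Suppose that, for some $M$ and $t_0$,
\begin{equation}\label{eq:hyp}
\E_p|\tilde r(t)|^2\le Mt^{-2/3}\quad\text{for all }t\ge t_0\text{ and all }p\text{ in a disk}.
\end{equation}
We will show that $M\ge3\alpha^2$. Draw $p$ from a smooth density $\varpi$ with compact support in the disk and finite Fisher information. Expectations now include $p$. Let $S=\nabla_p\ln(\varpi\mathcal L_p)$, and define an estimate of the source by
\[
\dot{\hat p}=r_s-\hat p,\qquad \hat p(0)=r_s(0).
\]
Put $\zeta=\hat p-p$ and $y(t)=\E|\zeta(t)|^2$.

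Integration by parts in $p$ gives $\E[\zeta(t)\cdot H^{-1}S]=\tr H^{-1}$; this is the van Trees argument \cite{Gill}. By the Cauchy--Schwarz inequality and (\ref{eq:const}),
\begin{equation}\label{eq:vt}
y(t)\,\mathcal I(t)\ge2\sigma^2(\tr H^{-1})^2=6V\alpha^3,\qquad\mathcal I(t)=2\sigma^2\E|H^{-1}S|^2 .
\end{equation}
By (\ref{eq:score}) and the It\^o isometry,
\begin{equation}\label{eq:info}
\mathcal I(t)=\mathcal I(0)+\E\int_0^t\Big(\frac{|\dot q|^2}{\lambda}+\lambda|q|^2\Big)\dd s+\E|q(t)|^2-\E|q(0)|^2 .
\end{equation}

{\it Step 4: bounding the information by the error.} By (\ref{eq:hyp}) and the speed limit, $\|\tilde r(t)\|_2\le C(1+t)^{-1/3}$ for all $t\ge0$. The same bound follows for $\zeta$, $\dot\zeta$, $q$ and $\dot q-\dot r_s$. In particular, $\E|\dot q|^2\le V^2+o(1)$. Also,
\[
q-\dot\zeta=\ee^{-t}\tilde r(0)+\int_0^t\ee^{s-t}\varepsilon(s)\tilde r(s)\,\dd s
\]
has $L^2$ norm $O(t^{-1/2})$. Since $\tilde r=\zeta+\dot\zeta$, we have $\E|\dot\zeta|^2=\E|\tilde r|^2-y-\dot y$. Hence
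\[
\E|q|^2\le Mt^{-2/3}-y-\dot y+o(t^{-2/3}).
\]
Integration by parts and $y=O(t^{-2/3})$ show that $\int_0^t\lambda\dot y\,\dd s$ is bounded. Thus (\ref{eq:info}) gives
\begin{equation}\label{eq:Ibound}
\mathcal I(t)\le\frac V\alpha\int_1^t\big(\alpha^2+M-s^{2/3}y(s)\big)s^{-1/3}\,\dd s+o(t^{2/3}).
\end{equation}

Let $\iota=\limsup t^{-2/3}\mathcal I(t)$. It is finite by (\ref{eq:Ibound}), and it is positive by (\ref{eq:vt}) and $y=O(t^{-2/3})$. By (\ref{eq:vt}) again, $\liminf s^{2/3}y(s)\ge6V\alpha^3/\iota$. Inserting this in (\ref{eq:Ibound}) yields
\[
\iota\le\frac{3V}{2\alpha}\Big(\alpha^2+M-\frac{6V\alpha^3}{\iota}\Big).
\]
By the inequality of arithmetic and geometric means,
\[
M\ge\frac{2\alpha\iota}{3V}+\frac{6V\alpha^3}{\iota}-\alpha^2\ge4\alpha^2-\alpha^2=3\alpha^2 .
\]

{\it Step 5: fixed source positions.} For $i=1,2,\dots$, let $\mathcal K_i$ be the set of $p$ such that $\E_p|\tilde r(t)|^2\le(3\alpha^2-1/i)t^{-2/3}$ for all $t\ge i$. Since $\mathcal L_p$ is continuous in $p$, Fatou's lemma shows that $\mathcal K_i$ is closed. By Steps 3 and 4 it contains no disk. Every $p$ with $\mathcal E<3\alpha^2$ lies in some $\mathcal K_i$, which proves the theorem. \qed
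\end{pf}

The map (\ref{eq:ell}) with $H=\mu I$ belongs to $\mathcal C_\mu$. Combining Theorems \ref{thm:general}, \ref{thm:ell} and \ref{thm:lower} therefore gives the value of the game.

\begin{cor}\label{cor}
Let $R\ge0$ and $V,\Omega,\sigma>0$. The infima below are over all controllers, and the suprema include all $d\in\mathcal D_\sigma$.
\par\noindent(i) Over the elliptical maps with Hessian $-H$, we have $\inf\sup\mathcal E=\mathcal E^*(H)$. The self-tuning scheme attains this value for all $H\in\mathcal H$ simultaneously.
\par\noindent(ii) Over the class $\mathcal C_\mu$, we have $\inf\sup\mathcal E=\big(48\sigma^4/(\mu^4V^2)\big)^{1/3}$. The basic scheme attains this value with $\kappa=2/(3\mu)$ and $\alpha=\alpha^*(\mu I)$.
\par\noindent Both values are unchanged if the jammers are restricted to any fixed delay $\tau>0$, or do not watch the vehicle at all.
\end{cor}

\section{Conclusion}
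Against a jammer with any positive reaction time, a stochastic seeker can converge to the source where a deterministic one cannot. For elliptical maps and for the class $\mathcal C_\mu$, we found the exact minimax error, together with an optimal controller and an optimal jammer. At the optimum, one third of the mean square error is spent on the dither and two thirds is estimation error.

These results concern the kinematic model. The commands are executed exactly, the sensor has unlimited bandwidth, and the reversals become more frequent as the dither shrinks. It is the sensor that converges to the source, so the vehicle center ends at distance $R$ from it. The constants are asymptotic, and the schedules were chosen for the proofs and not for a short transient. We have not treated acceleration limits or an adversary that tries to capture the vehicle.

\appendix
\section{Proof of Lemma \ref{lem:dither}}\label{app:dither}
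The symmetry is clear from the construction. First take $b=1$. The generator of $(X,Y)$ is
\[
\mathcal A\phi(x,y)=y\,\partial_x\phi+1_{\{xy>0\}}\big(\phi(x,-y)-\phi(x,y)\big).
\]
The density $\varrho=\frac14\ee^{-|x|}$ on $\mathbb R\times\{\pm1\}$ is invariant, because $-y\partial_x\varrho-{\rm sgn}(xy)\varrho=0$.

For $s>0$, define
\[
U(w)=\begin{cases}\dfrac1s-\dfrac{(2s+1)\ee^{sw}}{s(s+1)^2},&w\le0,\\[3mm]
\dfrac{s-1}{s(s+1)}+\dfrac{\ee^{-sw}}{s(s+1)^2},&w\ge0 .\end{cases}
\]
The two expressions agree at $0$, so $U$ is bounded and Lipschitz. It satisfies
\[
sU(w)-U'(w)+1_{\{w>0\}}\big(U(w)+U(-w)\big)=1 .
\]
Hence $\phi(x,y)=yU(xy)$ solves $(s-\mathcal A)\phi=y$. By Dynkin's formula, $\phi(x,y)=\int_0^\infty\ee^{-su}\E_{x,y}Y(u)\,\dd u$. Therefore
\[
\int_0^\infty\ee^{-su}\,\E[Y(0)Y(u)]\,\dd u=\int_{\mathbb R}\tfrac12\ee^{-|w|}U(w)\,\dd w=\frac1{s+1}-\frac1{(s+1)^3}.
\]
So $\E[Y(0)Y(u)]=(1-u^2/2)\ee^{-u}$ when $b=1$.

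For general $b$, space and time are both scaled by $b$. This gives stationarity, the tail bound, and $\E X^2=2\E b^2=1$. For $u>0$ it also gives
\[
\E[Y(0)Y(u)]=\int_0^12b\Big(1-\frac{u^2}{2b^2}\Big)\ee^{-u/b}\dd b=\Big[(b^2-bu)\ee^{-u/b}\Big]_{b=0}^{b=1}=(1-u)\ee^{-u}.
\]
Since $X'=Y$, the covariance of $X$ is $(1+|u|)\ee^{-|u|}$. Its spectral density is $4/(1+\omega^2)^2$.

For smooth $h$ with compact support in $(0,n)$, two integrations by parts give $D[h]=\int(h-h'')X\,\dd u$. With $\hat h$ the Fourier transform of $h$,
\[
\E D[h]^2=\frac1{2\pi}\int(1+\omega^2)^2|\hat h(\omega)|^2\frac{4}{(1+\omega^2)^2}\,\dd\omega=4\int_0^nh^2\,\dd u .
\]

The mean reversal rate is $\E[1/(2b)]=1$, and $\E|X|\le1$. Hence $\E|D[h]|\le3\int_0^n|h|\,\dd u$ for every bounded Borel $h$. Approximate such an $h$ in $L^2[0,n]$ by smooth compactly supported functions $h_i$. Then $D[h_i]$ is Cauchy in $L^2(\PP)$ and converges to $D[h]$ in $L^1(\PP)$. This proves (\ref{eq:iso}). \qed

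\section{Proof of Lemma \ref{lem:turn}}\label{app:turn}
We first describe a three-point turn by an angle $\delta\in(0,\pi)$. Choose coordinates in which the sensor is at $0$ and $\theta=0$, so that $r_c=-R$. Let $c=\sqrt\delta+R(\ee^{j\delta}-1)$, which is nonzero. Drive forward by $\sqrt\delta$, turn on the spot to the heading $\arg c$, reverse by $|c|$, and turn on the spot to the heading $\delta$. The center ends at $-R+\sqrt\delta-c=-R\ee^{j\delta}$, so the sensor is back at $0$.

Since $|c-\sqrt\delta|\le R\delta$, we have $|c|\le C\sqrt\delta$ and $|\arg c|\le2\pi R\sqrt\delta$. Drive at speed $V$ and turn at rate $\min(\Omega,V/R)$, read as $\Omega$ if $R=0$. The maneuver then satisfies (\ref{eq:limits}), takes time $O(\sqrt\delta)$, and displaces the sensor by $O(\sqrt\delta)$.

The map $\omega\mapsto K\omega/|K\omega|$ is an orientation-preserving diffeomorphism of the circle that preserves antipodes. Its derivative is at most the condition number of $K$. So the angle required in cycle $k$ lies in $(0,\pi)$ and is at most $C\delta_k$. Split it into $N=\lceil k^{1/5}\rceil$ equal three-point turns. The total time is $O(\sqrt{N\delta_k})=O(k^{-1/8})$, and the displacement is $O(\sqrt{\delta_k/N})=O(k^{-13/40})$. The vehicle waits for the rest of the allotted time. \qed

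\begin{thebibliography}{99}
\bibitem{Abdelgalil} M. Abdelgalil, M. Krstic, and J. I. Poveda. Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds. arXiv:2609.38069, 2026.
\bibitem{Akhavan} A. Akhavan, M. Pontil, and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In {\it NeurIPS}, 2020. arXiv:2006.07862.
\bibitem{Azuma} S. Azuma, M. S. Sakar, and G. J. Pappas. Stochastic source seeking by mobile robots. {\it IEEE Trans. Automat. Control}, 57:2308--2321, 2012.
\bibitem{Bierkens} J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. {\it Ann. Statist.}, 47:1288--1320, 2019.
\bibitem{Chung} K. L. Chung. On a stochastic approximation method. {\it Ann. Math. Statist.}, 25:463--483, 1954.
\bibitem{Cochran} J. Cochran and M. Krstic. Nonholonomic source seeking with tuning of angular velocity. {\it IEEE Trans. Automat. Control}, 54:717--731, 2009.
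\bibitem{Fontbona} J. Fontbona, H. Gu\'erin, and F. Malrieu. Quantitative estimates for the long-time behavior of an ergodic variant of the telegraph process. {\it Adv. Appl. Probab.}, 44:977--994, 2012.
\bibitem{Ghods} N. Ghods and M. Krstic. Speed regulation in steering-based source seeking. {\it Automatica}, 46:452--459, 2010.
\bibitem{Gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1:59--79, 1995.
\bibitem{Granichin92} O. N. Granichin. A stochastic approximation procedure with disturbance at the input. {\it Autom. Remote Control}, 53:232--237, 1992.
\bibitem{Granichin03} O. N. Granichin. Optimal convergence rate of the randomized algorithms of stochastic approximation in arbitrary noise. {\it Autom. Remote Control}, 64:252--262, 2003.
\bibitem{HH} P. Hall and C. C. Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.
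\bibitem{Keskin} N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. {\it Oper. Res.}, 62:1142--1167, 2014.
\bibitem{Lauand} C. K. Lauand and S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak--Ruppert averaging. arXiv:2206.00814, 2022.
\bibitem{Lin} J. Lin, S. Song, K. You, and M. Krstic. Stochastic source seeking with forward and angular velocity regulation. {\it Automatica}, 83:378--386, 2017. arXiv:1611.04762.
\bibitem{Liu} S.-J. Liu and M. Krstic. Stochastic source seeking for nonholonomic unicycle. {\it Automatica}, 46:1443--1453, 2010.
\bibitem{Pickholtz} R. L. Pickholtz, D. L. Schilling, and L. B. Milstein. Theory of spread-spectrum communications: a tutorial. {\it IEEE Trans. Commun.}, 30:855--884, 1982.
\bibitem{Polyak} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. {\it Probl. Inf. Transm.}, 26:126--133, 1990.
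\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In {\it Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem{Shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In {\it COLT}, 2013.
\bibitem{Stankovic} M. S. Stankovi\'c and D. M. Stipanovi\'c. Extremum seeking under stochastic noise and applications to mobile sensors. {\it Automatica}, 46:1243--1251, 2010.
\bibitem{Suttner} R. Suttner and S. Dashkovskiy. Robustness properties of a large-amplitude, high-frequency extremum seeking control scheme. arXiv:2009.14676, 2020.
\bibitem{Teixeira} F. S. B. Teixeira, P. H. S. Coutinho, T. R. Oliveira, and M. Krstic. Resilient extremum seeking control for cyber-physical systems under denial-of-service attacks. arXiv:2609.14192, 2026.
\bibitem{Wang} B. Wang and I. Sitaldin. Partial-scan-and-move source seeking for mobile robots. arXiv:2609.23786, 2026.
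\bibitem{Yilmaz} C. T. Yilmaz, M. Diagne, and M. Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.
\bibitem{Zhang} C. Zhang, D. Arnold, N. Ghods, A. Siranosian, and M. Krstic. Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. {\it Systems Control Lett.}, 56:245--252, 2007.
\end{thebibliography}

\end{document}
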